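# Secret Key Agreement with Silent Users: Capacity and the Optimality of Omniscience

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiterminal secret key agreement from a finite memoryless source when some of the users who want the key cannot speak. Assuming that every wiretapped user can speak, we give a single-letter formula for the secrecy capacity, with a strong converse, for every set of silent users. This includes the case left open by Chan, Mukherjee, Kashyap and Zhou, in which only helpers speak. In the absence of untrusted helpers, we then decide for almost every source whether communication for omniscience minimizes the discussion rate at capacity, in three settings. It does if all active users are silent. It does not if nobody is silent. With both silent and vocal users but no helpers, it does exactly when a silent user is the bottleneck. Finally, we prove the conjecture that private randomization does not reduce the communication complexity.

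## I. Introduction

In the model of Csiszár and Narayan [2], users observe correlated sources and talk in public so that a subset of them, the active users, can agree on a secret key. The others are helpers, and the sources of some helpers may be wiretapped. The largest key rate is the secrecy capacity $C_S$. The smallest discussion rate that attains it is the communication complexity $R_S$. Chan, Mukherjee, Kashyap and Zhou [1] formulated a general version in which some users are silent. They asked when $R_S$ equals the rate $R_{CO}$ of communication for omniscience.

Suppose every wiretapped user can speak. The capacity was found in [2] without silent users, in [3] without trusted helpers, and in [1] in general, but always with at least one active user able to speak. The remaining case is stated as open in [1, Sec. III-A]. It describes receive-only devices that obtain a key from the broadcasts of helpers. The solved instances are the three-terminal models of [4] and the case without discussion, where the answer is the Gács–Körner common information [5], [6].

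Less is known about $R_S$. Single-letter formulas exist for two users with a bounded number of rounds [7], for a single speaker who is active [8], and for hypergraphical sources without silent users [9]. The sufficient conditions for $R_S=R_{CO}$ in [1], [10] require some observations to be functions of others, so they fail for every strictly positive distribution. It was also conjectured in [10] that private randomization does not reduce $R_S$. Tyagi addressed this for two users [7, Sec. VII-A], and it holds for the sources treated in [9]. The general conjecture is restated in [1], along with two of its consequences.

The contributions of this paper are as follows.

1. A formula for $C_S$, with a strong converse, whenever all wiretapped users can speak (Theorem 4.1).
2. Without untrusted helpers, a sufficient condition and a necessary condition for $R_S=R_{CO}$ (Theorems 5.1 and 5.2). For almost every source they decide the question, unless helpers, silent users and vocal active users are all present (Corollary 5.3). In particular, when only helpers speak, $R_S$ is the value of a linear program for almost every source, with any number of helpers and unlimited interaction.
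3. A derandomization theorem for every scenario, which proves the conjecture of [10] and Conjecture 1 of [1] (Theorem 6.1 and Corollary 6.2).

We do not characterize the optimality of omniscience for all sources. Section VII says what remains, and shows that $R_S$ contains the index coding problem even when there is one speaker.

The proofs build on several known ideas. These are the fractional partition inequality for interactive discussion [2], [11], the treatment of common functions in [6], the role of sufficient statistics in [7], the change of measure in [12], and the strong functional representation lemma [13].

Section II gives two examples and Section III states the model. Sections IV, V and VI treat capacity, omniscience and randomization. The longer proofs are in the appendices.

## II. Motivation

The omniscience strategy of [1] extracts the key from the sources of the speakers. If no active user speaks, this can lose the whole capacity.

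**Example 2.1.** Silent active users 1 and 2 observe independent uniform bits $Z_1$ and $Z_2$. A helper observes $Z_3=Z_1\oplus Z_2$. Conveying $Z_3$ costs one bit and leaves nothing of $Z_3$ secret. However, both users then know $Z_1$, which is independent of the discussion. So they obtain a key that the speaker never learns.

Silence also changes whether omniscience is efficient.

**Example 2.2.** Helpers 3 and 4 observe independent uniform bits. Active user 1 observes these bits through binary symmetric channels with crossover probabilities $p$ and $q$ respectively, where $0<p<q<1/2$. Active user 2 observes them with crossover probabilities $q$ and $p$. All noises are independent. If both active users are silent, our results give
$$C_S=2-2h_2(q),\qquad R_S=R_{CO}=2h_2(q),$$
where $h_2$ is the binary entropy. If everyone may speak, omniscience is strictly suboptimal for the same source.

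## III. Problem Formulation

### A. Secrecy capacity and communication complexity

We use the model of [1]. The finite set $V$ of users contains

- the active users $A$, with $|A|\ge2$;
- the untrusted helpers $D\subseteq V\setminus A$;
- the silent users $S\subseteq A\cup D$.

Users outside $S$ are vocal. We write $T:=V\setminus(S\cup D)$ for the set of trusted vocal users. The source $Z_V$ has distribution $P$ on a finite product alphabet. Logarithms are binary, and $r(B):=\sum_{i\in B}r_i$.

A *scheme* specifies the following for each block length $n$. User $i\in T$ holds $\tilde Z_i:=(U_i,Z_i^n)$, where the private randomizations $U_i$ are independent of each other and of the i.i.d. sequence $Z_V^n$. Every other user holds $\tilde Z_i:=Z_i^n$. The discussion $F$ is a finite sequence of messages
$$F_t=f_t(\tilde Z_{i_t},F^{t-1}),\qquad i_t\in V\setminus S,$$
with finite alphabets $\mathcal F_t$. The number of messages may grow with $n$. User $i$ sends
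$$b_i:=\sum_{t:\,i_t=i}\log|\mathcal F_t|$$
bits. The key $K$ has a finite alphabet $\mathcal K$ and must satisfy
$$p_n:=\Pr\{K=\theta_j(\tilde Z_j,F)\text{ for all }j\in A\}\to1,\tag{3.1}$$
$$\log|\mathcal K|-H(K|F,Z_D^n)=o(n)\tag{3.2}$$
for some functions $\theta_j$. We may take each $U_i$ finite, since it only selects one of finitely many deterministic strategies. A scheme is *deterministic* if all $U_i$ are constant.

The key rate is $\liminf\frac1n\log|\mathcal K|$. The discussion rate of a set $B$ of users is $\limsup\frac1n b(B)$. The capacity $C_S$ is the supremum of the key rates. The communication complexity $R_S$ is the infimum of the total discussion rates of schemes with key rate $C_S$.

### B. Communication for omniscience

Suppose $S\cap D=\emptyset$. A *pair* $(B,j)$ consists of a nonempty set $B\subseteq T$ and a user $j\in A\setminus B$. Define
$$h(B,j):=H(Z_B|Z_{T\setminus B},Z_D,Z_j),$$
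$$\rho:=\min\{r(T): r\in\mathbb R^T,\ r(B)\ge h(B,j)\text{ for all pairs }(B,j)\},\tag{3.3}$$
with $\rho=0$ if $T=\emptyset$. The constraints are the Slepian–Wolf conditions for every active user to recover $Z_T^n$ given $Z_D^n$ [14]. When $D=\emptyset$, we have $R_{CO}=\rho$ as in [1], and we keep this notation when $S=A$.

By linear programming duality,
$$\rho=\max\Big\{\sum_{(B,j)}\lambda(B,j)h(B,j):\ \lambda\ge0,\ \sum_{(B,j):\,i\in B}\lambda(B,j)=1\ \ \forall i\in T\Big\}.\tag{3.4}$$

## IV. Secrecy Capacity with Silent Users

### A. The assisted common function

Assume $S\cap D=\emptyset$. After omniscience, active user $j$ knows
$$Y_j:=(Z_{T\cup D},Z_j).$$
Join two points of the support of $P$ if they give the same value of $Y_j$ for at least one $j\in A$. Let $G$ be the connected component containing $Z_V$.

Thus $G$ is the maximal common function of the $Y_j$. It is a function of each $Y_j$, and it determines every other function on the support with this property. In particular, $G$ determines $Z_{T\cup D}$. If some active user is vocal, then $G$ is equivalent to $Z_{T\cup D}$.

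### B. Main result

**Theorem 4.1.** *For every finite source and every scenario with $S\cap D=\emptyset$,*
$$C_S=H(G|Z_D)-\rho.\tag{4.1}$$
*A deterministic non-interactive scheme attains the capacity, with the users in $T$ discussing at total rate $\rho$. Moreover,*
$$\limsup_{n\to\infty}\tfrac1n\log|\mathcal K|\le C_S$$
*holds under (3.2) even if (3.1) is weakened to $\liminf p_n>0$.*

*Proof.* See Appendix A. ∎

If an active user is vocal, (4.1) is the formula of [1, Thm. 5.1]. If nobody speaks, it is the Gács–Körner common information. In general, it exceeds $H(Z_T|Z_D)-\rho$, the key rate of the strategy in [1], by $H(G|Z_{T\cup D})$. This term equals one in Example 2.1.

**Corollary 4.2.** *If $D=\emptyset$, $S=A$ and there is a single helper, then $C_S=\min_{j\in A}I(G\wedge Z_j)$.*

*Proof.* Here $\rho=\max_jH(Z_T|Z_j)=\max_jH(G|Z_j)$. ∎

With several helpers this minimum need not be achievable. In Example 2.2 it equals $2-h_2(p)-h_2(q)>C_S$.

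## V. Optimality of Omniscience

Throughout this section, $D=\emptyset$. Theorem 4.1 then gives $R_S\le R_{CO}$.

Let $T^*$ be the union of the sets $B$ for which $\lambda(B,j)>0$ for some **silent** user $j$ and some optimal $\lambda$ in (3.4). These are the speakers involved in a binding constraint of a silent user.

### A. A sufficient condition

Call a silent user $j$ *separating* if the distributions $P_{Z_j|G=g}$ are distinct for distinct values $g$. The distributions may be arbitrarily close, so $Z_j$ can be very noisy.

**Theorem 5.1.** *Suppose $D=\emptyset$, every silent user is separating, and $T^*=T$. Then $R_S=R_{CO}$. In fact, every scheme with key rate $C_S$ satisfies*
$$\liminf_{n\to\infty}\tfrac1n b(B)\ge h(B,j)\quad\text{for all pairs }(B,j).\tag{5.1}$$

*Proof.* See Appendix B-1. ∎

The idea is as follows. At capacity, the key and the discussion must exhaust the correlation between the speakers and each silent user with a binding constraint. They depend essentially only on $G^n$ and the private randomizations, so conditioning on them does not change the channel from $G$ to $Z_j$. If this channel has distinct rows, its output is independent of its input only when the input is determined.

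### B. A necessary condition

**Theorem 5.2.** *Suppose $D=\emptyset$. If some vocal active user $i\notin T^*$ has $H(Z_i|Z_{T\setminus\{i\}})>0$, then $R_S<R_{CO}$.*

*Proof.* See Appendix B-2. ∎

In the scheme behind this theorem, user $i$ attains omniscience before speaking and then withholds part of its own source.

### C. Almost every source

Call a source *regular* if each user's alphabet has at least two letters, $P$ is strictly positive, and for each silent user $j$ the distributions $P_{Z_j|Z_T=z}$ are pairwise distinct. Fix alphabets with at least two letters each. The distributions that are not regular lie in the zero sets of finitely many polynomials, none of which vanishes on the whole simplex. Hence the regular sources form an open dense set of full measure.

**Corollary 5.3.** *Let $D=\emptyset$ and let the source be regular.*

*(a) If all active users are silent, then $C_S=H(Z_T)-\rho$ and $R_S=R_{CO}=\rho$.*

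*(b) If nobody is silent, then $R_S<R_{CO}$.*

*(c) If $\emptyset\ne S\subsetneq A=V$, then $R_S=R_{CO}$ if and only if $C_S=\min_{j\in S}I(Z_T\wedge Z_j)$.*

*Proof.* We first check that $G$ is equivalent to $Z_T$. This needs an argument only when $S=A$. Fix distinct $j,j'\in A$. By positivity, two points with the same $Z_T$ are both joined to a third point, which agrees with the first at $j$ and with the second at $j'$.

It follows that every silent user is separating. Positivity also gives $H(Z_i|Z_{T\setminus\{i\}})>0$ for all $i\in T$.

In (a), the user $j$ is silent in every pair, so the constraints in (3.4) force $T^*=T$. Theorems 4.1 and 5.1 apply. In (b), $T^*=\emptyset$ and Theorem 5.2 applies.

In (c), the stated equality means that $\rho=h(T,j)$ for some silent $j$. If it holds, unit weight on $(T,j)$ is optimal in (3.4), so $T^*=T$ and Theorem 5.1 applies.

Otherwise all constraints $(T,j)$ are slack at an optimal $r$. For nonempty $B\subsetneq T$, there is a vocal active user outside $B$. Hence, by regularity,
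$$r(B)\ge H(Z_B|Z_{T\setminus B})>h(B,j)\qquad\text{for all }j\in S.$$
Complementary slackness gives $T^*=\emptyset$, and Theorem 5.2 applies. ∎

## VI. Private Randomization

The next theorem allows silent untrusted users, so it also covers a wiretapper with arbitrary side information on a finite alphabet.

**Theorem 6.1.** *In every scenario, any scheme with finite total discussion rate can be replaced by a deterministic scheme whose key rate is no smaller, and in which no set of users has a larger discussion rate.*

*Proof.* See Appendix C. ∎

It is not enough to fix the values of the $U_i$, because the key may itself be part of some $U_i$. The proof instead generates the messages from a public seed that is nearly independent of the source given the discussion.

**Corollary 6.2.** *Suppose $S\cap D=\emptyset$. Forbidding private randomization leaves $C_S$ and $R_S$ unchanged. So does each of the following changes:*

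*(i) making a trusted helper active, if its source determines that of an active user;*

*(ii) silencing a vocal active user whose source is determined by that of another vocal user.*

*Proof.* By Theorem 4.1, $R_S$ is finite, so the first claim follows from Theorem 6.1.

In both (i) and (ii), a scheme for the new scenario is also a scheme for the old one. Conversely, take a deterministic scheme for the old scenario. In (i), the helper can run the decoder of the active user. In (ii), the other vocal user can compute and send the messages of the silenced user. ∎

The first claim is the conjecture of [10]. Parts (i) and (ii) prove [1, Conjecture 1].

## VII. Challenges

### A. Limitation

The capacity formula holds for every source, but the formula for $R_S$ in Corollary 5.3(a) does not.

Consider an index coding problem [15]. A sender holds independent uniform bits $X_1,\dots,X_k$. Receiver $j$ knows $X_{N_j}$, where $j\notin N_j$, and wants $X_j$. Let $\beta$ be the least broadcast rate over i.i.d. repetitions with vanishing error probability.

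**Proposition 7.1.** *Every such problem gives a binary linear source, with one trusted helper and $k+1$ silent active users, for which $C_S=1$, $R_{CO}=k$ and $R_S=\beta$.*

*Proof.* See Appendix D. ∎

So a formula for $R_S$ valid for all sources, even with one speaker, would determine every index coding rate.

### B. Remaining cases

For regular sources with $D=\emptyset$, Theorems 5.1 and 5.2 leave one case undecided: $T^*$ contains every vocal active user but omits a helper. This requires all three types of user to be present.

We have not determined $R_S$ with untrusted helpers, or $C_S$ with silent untrusted users. Nor have we characterized the optimality of omniscience for sources that are not regular.

## Appendix A. Proof of Theorem 4.1

### 1. Achievability

We use the following form of privacy amplification [2, Lemma B.3]. Let $(X^n,W^n)$ be i.i.d. on finite alphabets, and let $F$ be a function of $X^n$ with at most $2^{nR}$ values. For every positive rate below $H(X|W)-R$, there is a function $K$ of $X^n$ of that rate with $\log|\mathcal K|-H(K|F,W^n)\to0$.

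Let $r$ be optimal in (3.3), and let $\epsilon>0$. The untrusted users reveal $Z_D^n$. Each $i\in T$ sends a Slepian–Wolf bin index of $Z_i^n$ at rate $r_i+\epsilon$. With probability tending to one, every active user recovers $Z_T^n$ and hence $G^n$.

The bin indices are functions of $G^n$. Privacy amplification with $(X,W)=(G,Z_D)$ therefore achieves every positive key rate below $H(G|Z_D)-\rho-|T|\epsilon$. Let $\epsilon\to0$ slowly with $n$.

### 2. Conditioning on agreement

Assume (3.2) and $\liminf p_n>0$. Condition on the event in (3.1), and mark quantities computed under the conditional law with a hat. Under this law, $K$ is a function of $(\tilde Z_j,F)$ for every $j\in A$.

Since
$$H(K|F,Z_D^n)\le1+p_n\hat H(K|F,Z_D^n)+(1-p_n)\log|\mathcal K|,$$
condition (3.2) gives
$$\hat H(K|F,Z_D^n)=\log|\mathcal K|-o(n).\tag{A.1}$$

The components $U_i$ $(i\in T)$ and $Z_{Vt}$ $(1\le t\le n)$ were independent before conditioning. Write $P_k$ and $\hat P_k$ for their marginals before and after, and $\hat P$ for their new joint law. Then
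$$D\Big(\hat P\,\Big\|\prod_k\hat P_k\Big)+\sum_kD(\hat P_k\|P_k)=D\Big(\hat P\,\Big\|\prod_kP_k\Big)\le\log\frac1{p_n}=O(1).$$

By data processing, the bound on the first term shows that entropy is additive up to $O(1)$ for functions of distinct components. By Pinsker's inequality, the bound on the second term shows that the laws of the $Z_{Vt}$ tend to $P$ in total variation, on average over $t$. Entropy is uniformly continuous on a fixed finite alphabet. Therefore, for every $B\subseteq T$ and every function $Y$ of $Z_V$,
$$\hat H(U_B,Y^n)=\sum_{i\in B}\hat H(U_i)+nH(Y)+o(n).\tag{A.2}$$

Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else. For a function $Y$ of $Z_V$, write $Y_{(J)}$ for its value at time $J$.

**Lemma A.1.** *Let $W_n$ be finite random variables. Every subsequence has a further subsequence and a probability measure $\mu$ on distributions $Q$ over the support of $P$, with mean $P$, such that the following hold for all functions $Y,Y'$ of $Z_V$.*

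*(i) $\hat H(Y_{(J)}|Y'_{(J)},W_n)\to\int H_Q(Y|Y')\,d\mu$.*

*(ii) This limit is at most $H(Y|Y')$. Equality holds if and only if, for $\mu$-almost every $Q$, we have $Q_{Y|Y'}=P_{Y|Y'}$ wherever the left side is defined.*

*Proof.* The posterior of $Z_{VJ}$ given $W_n$ is a random point of a compact simplex, and its mean tends to $P$. Let $\mu$ be a weak subsequential limit of its law. Part (i) follows from the continuity of $Q\mapsto H_Q(Y|Y')$. Since $\mu$ has mean $P$,
$$H(Y|Y')-\int H_Q(Y|Y')\,d\mu=\int D(Q_{Y|Y'}\|P_{Y|Y'}\,|\,Q_{Y'})\,d\mu,$$
which gives (ii). ∎

### 3. The key is nearly a function of $G^n$ and $U_T$

**Lemma A.2.** $\hat H(K|U_T,G^n)=o(n)$.

*Proof.* The discussion is a function of $(U_T,Z^n_{T\cup D})$. So under the conditional law, $K$ is a function of $(U_T,Y_j^n)$ for each $j\in A$. Put
$$W_n:=(J,K,U_T,Z_V^{J-1},G_{J+1}^n).$$
Since $Y_j$ determines $G$, the chain rule and (A.2) give
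$$n\hat H(Z_{VJ}|Y_{j(J)},W_n)\ge\hat H(Z_V^n|Y_j^n,U_T,K)=nH(Z_V|Y_j)+o(n),\tag{A.3}$$
$$\begin{aligned}n\hat H(Z_{VJ}|G_{(J)},W_n)&=\hat H(Z_V^n|G^n,U_T,K)\\&=nH(Z_V|G)-\hat H(K|U_T,G^n)+o(n).\end{aligned}\tag{A.4}$$

Take a subsequence and a measure $\mu$ as in Lemma A.1. By (A.3) and part (ii), for almost every $Q$ the ratio $Q(z)/P(z)$ is a function of $Y_j$, for every $j\in A$. By the definition of $G$, this ratio is a function of $G$. Hence $Q_{Z_V|G}=P_{Z_V|G}$.

By Lemma A.1 again, the left side of (A.4), divided by $n$, tends to $H(Z_V|G)$. So every subsequence has a further subsequence along which $\frac1n\hat H(K|U_T,G^n)\to0$. ∎

### 4. The converse

Let $\lambda$ be optimal in (3.4), and put $L:=(K,F,Z_D^n)$. Define
$$\Delta:=\hat H(\tilde Z_T|L)-\sum_{(B,j)}\lambda(B,j)\,\hat H(\tilde Z_B|\tilde Z_{T\setminus B},\tilde Z_j,L).$$

**Lemma A.3.** *We have $\Delta\ge0$, and for every pair $(B,j)$,*
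$$\Delta\ge\lambda(B,j)\,\hat I(\tilde Z_B\wedge\tilde Z_{T\setminus B},\tilde Z_j|L).\tag{A.5}$$
*Moreover,*
$$\log|\mathcal K|+\Delta+\hat H(G^n|\tilde Z_T,Z_D^n,K)\le n\,[H(G|Z_D)-\rho]+o(n).\tag{A.6}$$

*Proof.* Order $T$ arbitrarily and put $a_i:=\hat H(\tilde Z_i|\tilde Z_{\{k\in T:\,k<i\}},L)$. By the constraints in (3.4),
$$\Delta=\sum_{(B,j)}\lambda(B,j)\,\big[a(B)-\hat H(\tilde Z_B|\tilde Z_{T\setminus B},\tilde Z_j,L)\big].$$
Each bracket is nonnegative by the chain rule. If the elements of $B$ come first in the order, the bracket for $(B,j)$ is the mutual information in (A.5). This proves the first two claims.

Since $(\tilde Z_j,F)$ determines $K$,
$$\hat H(\tilde Z_B|\tilde Z_{T\setminus B},Z_D^n,\tilde Z_j)\le\hat H(F|\tilde Z_{T\setminus B},Z_D^n)+\hat H(\tilde Z_B|\tilde Z_{T\setminus B},\tilde Z_j,L).$$
A message from outside $B$ is determined by $(\tilde Z_{T\setminus B},Z_D^n)$ and the earlier messages. So the first term on the right is at most $\sum_{t:\,i_t\in B}\hat H(F_t|F^{t-1},Z_D^n)$.

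Multiply by $\lambda(B,j)$ and sum over all pairs. Evaluating the left side by (A.2), we get
$$\sum_{i\in T}\hat H(U_i)+n\rho\le\hat H(F|Z_D^n)+\hat H(\tilde Z_T|L)-\Delta+o(n).\tag{A.7}$$

We now expand $\hat H(\tilde Z_T,K|Z_D^n)$ in two ways. Since $(\tilde Z_T,Z_D^n)$ determines $F$, it equals
$$\hat H(F|Z_D^n)+\hat H(K|F,Z_D^n)+\hat H(\tilde Z_T|L).$$
Since $G$ determines $Z_{T\cup D}$, it also equals
$$\hat H(U_T,G^n|Z_D^n)+\hat H(K|U_T,G^n)-\hat H(G^n|\tilde Z_T,Z_D^n,K).$$
By (A.2) and Lemma A.2, the first two terms of the second expansion sum to $\sum_{i\in T}\hat H(U_i)+nH(G|Z_D)+o(n)$. Equating the expansions and using (A.1) and (A.7) gives (A.6). ∎

Dropping the two nonnegative terms on the left of (A.6) proves the converse in its strong form. ∎

## Appendix B. Proofs for Section V

### 1. Proof of Theorem 5.1

Take a scheme with key rate $C_S$, and use the notation of Appendix A with $D=\emptyset$. By averaging optimal solutions of (3.4), choose an optimal $\lambda$ such that the sets $B$ with $\lambda(B,j)>0$ and $j$ silent cover $T^*=T$. Fix one such pair $(B,j)$.

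Since $\log|\mathcal K|\ge nC_S-o(n)$, Lemma A.3 gives
$$\hat I(\tilde Z_B\wedge\tilde Z_{T\setminus B},Z_j^n|L)=o(n),\qquad\hat H(G^n|\tilde Z_T,K)=o(n).\tag{B.1}$$
Put $M:=(\tilde Z_{T\setminus B},L)$. Then
$$\hat I(G^n\wedge Z_j^n|M)\le\hat I(\tilde Z_B\wedge Z_j^n|M)+\hat H(G^n|\tilde Z_T,K)=o(n).$$
Also, $M$ is a function of $(U_T,G^n,K)$. So (A.2) and Lemma A.2 give
$$\hat H(Z_j^n|G^n,M)\ge\hat H(Z_j^n|G^n,U_T)-\hat H(K|G^n,U_T)=nH(Z_j|G)+o(n).$$

With $W_n:=(J,M,G^{J-1})$, the chain rule yields
$$n\hat I(G_{(J)}\wedge Z_{jJ}|W_n)\le\hat I(G^n\wedge Z_j^n|M)=o(n),\tag{B.2}$$
$$n\hat H(Z_{jJ}|G_{(J)},W_n)\ge\hat H(Z_j^n|G^n,M)\ge nH(Z_j|G)-o(n),\tag{B.3}$$
$$n\hat H(G_{(J)}|W_n)=\hat H(G^n|M).\tag{B.4}$$

Take any subsequential limit $\mu$ from Lemma A.1. By (B.2), $G$ and $Z_j$ are independent under almost every $Q$. By (B.3), $Q_{Z_j|G}=P_{Z_j|G}$ for almost every $Q$. Hence $P_{Z_j|G=g}$ is the same for all $g$ with $Q(G=g)>0$.

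Since $j$ is separating, $G$ is constant under almost every $Q$. By (B.4), $\hat H(G^n|M)=o(n)$. Using (B.1) once more,
$$\hat H(Z_B^n|L)\le\hat H(G^n|M)+\hat I(Z_B^n\wedge\tilde Z_{T\setminus B}|L)=o(n).$$
These sets $B$ cover $T$, so $\hat H(Z_T^n|K,F)=o(n)$.

Now let $(B,j)$ be an arbitrary pair. By (A.2), and since $(\tilde Z_j,F)$ determines $K$,
$$\begin{aligned}nh(B,j)+o(n)&=\hat H(Z_B^n|\tilde Z_{T\setminus B},\tilde Z_j)\\&\le\hat H(F|\tilde Z_{T\setminus B})+\hat H(Z_B^n|K,F)\le b(B)+o(n).\end{aligned}$$
This is (5.1). Summing with the weights $\lambda(B,j)$ gives $b(T)\ge n\rho-o(n)$. Thus $R_S\ge R_{CO}$, and Theorem 4.1 gives the reverse inequality. ∎

### 2. Proof of Theorem 5.2

We use strict complementarity in linear programming [16]: a constraint with zero weight in every optimal dual solution is slack at some optimal primal solution. Since $i\notin T^*$, averaging gives an optimal $r$ in (3.3) such that
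$$r(B)>h(B,j)\quad\text{whenever }i\in B\text{ and }j\text{ is silent}.$$

Put $\eta:=H(Z_i|Z_{T\setminus\{i\}})>0$ and $\eta_j:=H(Z_i|Z_{T\setminus\{i\}},Z_j)$. For vocal $j\ne i$ we have $\eta_j=\eta$. Hence, for a sufficiently small rational $\delta\in(0,1)$,
$$r(B)-\delta\eta\ge h(B,j)-\delta\eta_j\quad\text{for all pairs with }i\in B.\tag{B.5}$$
Taking $B=\{i\}$ and any $j\in A\setminus\{i\}$ shows that $r_i-\delta\eta\ge0$.

Take $n$ with $\delta n$ an integer. Other block lengths are handled by discarding a bounded number of samples. The active users will recover
$$X:=\big(Z^n_{T\setminus\{i\}},\,Z_i^{(1-\delta)n}\big).$$

Each $k\in T\setminus\{i\}$ first sends a random bin index of $Z_k^n$ at rate $r_k+\epsilon$. The constraints $(B,i)$ in (3.3) ensure that user $i$ recovers $Z_T^n$ with probability tending to one. User $i$ then sends an independent random bin index of its estimate of the whole of $X$, at rate $r_i-\delta\eta+\epsilon$.

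An active user $j\ne i$ looks for a value of $X$ that matches all bin indices and is jointly typical with $Z_j^n$ on each of the two time segments. For a wrong candidate, let $B$ consist of $i$ and the other speakers whose sequences are wrong. Then $j\notin B$. With a small enough typicality parameter, the number of candidates for a given $B$ is at most
$$2^{n[h(B,j)-\delta\eta_j+\epsilon/2]}.$$
Each matches the bin indices of the true $X$ with probability at most $2^{-n[r(B)-\delta\eta+\epsilon]}$. By (B.5), the average error probability tends to zero. Fix binnings for which it does.

Let $F^*$ be the discussion that results if user $i$ bins the true $X$. It is a function of $X$ and has rate $\rho-\delta\eta+|T|\epsilon$. The variable $X$ can be regrouped into i.i.d. blocks, and $H(X)=n[H(Z_T)-\delta\eta]$. Privacy amplification therefore gives a key secret from $F^*$, at any positive rate below $H(Z_T)-\rho-|T|\epsilon$. By Fano's inequality, $H(F|F^*)=o(n)$, so (3.2) also holds for the actual discussion $F$.

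Since $i$ is vocal and active, $C_S=H(Z_T)-\rho$. Letting $\epsilon\to0$ slowly gives $R_S\le\rho-\delta\eta<R_{CO}$. ∎

## Appendix C. Proof of Theorem 6.1

We use the strong functional representation lemma [13, Thm. 1]. For finite random variables $X,Y$, there are a finite variable $\omega$ independent of $X$ and a function $g$ such that $(X,g(X,\omega))$ has the law of $(X,Y)$ and
$$H(g(X,\omega)|\omega)\le I(X\wedge Y)+\log(I(X\wedge Y)+1)+4.\tag{C.1}$$

Take a scheme with $b(V)=O(n)$, and put $\epsilon_n:=1-p_n$. Delete messages whose alphabet has one letter.

*Step 1: deterministic decoders.* Given $Z_V^n$, the event $\{F=f\}$ imposes a separate condition on each $U_i$, and that condition involves only $(Z_i^n,f)$. So the estimates $K_j:=\theta_j(\tilde Z_j,F)$ are independent given $(Z_V^n,F)$. Moreover, the conditional law of $K_j$ depends only on $(Z_j^n,F)$.

Let $K'_j$ be a most likely value of $K_j$ given $(Z_j^n,F)$. For any other active user $i$, conditional independence gives
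$$\Pr\{K_j=K'_j\}\ge\Pr\{K_j=K_i\}\ge1-\epsilon_n.$$
So all the $K'_j$ equal $K$, except with probability at most $(|A|+1)\epsilon_n$.

Let $K'$ be one of them. By Fano's inequality and (3.2),
$$H(K'|F,Z_D^n)\ge(1-2\epsilon_n)\log|\mathcal K|-o(n).$$
The left side is at most $nH(Z_V)$. Hence $\log|\mathcal K|=O(n)$, and $K'$ satisfies (3.2).

*Step 2: a public seed.* Run $N$ independent copies in parallel, where $N\to\infty$ and $N\epsilon_n\to0$. Write $\mathbf Z$, $\mathbf F_t$ and $\mathbf K'$ for the resulting tuples. All active users obtain $\mathbf K'$ with probability tending to one.

Given $(\mathbf Z_V,\mathbf F^{t-1})$, the law of $\mathbf F_t$ depends only on $(\mathbf Z_{i_t},\mathbf F^{t-1})$. For each $t$ and each history $f$ of positive probability, apply (C.1) to the law of $(\mathbf Z_{i_t},\mathbf F_t)$ given $\mathbf F^{t-1}=f$. Take the resulting seeds $\omega_{t,f}$ independent of each other and of the source. Let $\Omega$ be their collection.

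Generate each message from the speaker's source and the seed for the current history. That seed is independent of the source and of the earlier messages, so the joint law of $(\mathbf Z_V,\mathbf F)$ is unchanged. The discussion is now a function of $(\mathbf Z_V,\Omega)$.

Put $\ell_t:=\log|\mathcal F_t|\ge1$ and $I_t:=I(\mathbf Z_V\wedge\mathbf F_t|\mathbf F^{t-1})\le N\ell_t$. By (C.1) and the concavity of the logarithm,
$$H(\mathbf F|\Omega)\le\sum_t\big[I_t+\log(N\ell_t+1)+4\big]\le I(\mathbf Z_V\wedge\mathbf F)+(\log N+5)\,b(V).$$
Since $I(\mathbf Z_V\wedge\Omega,\mathbf F)=H(\mathbf F|\Omega)$, it follows that
$$I(\mathbf Z_V\wedge\Omega|\mathbf F)\le(\log N+5)\,b(V)=o(Nn).$$
The key is a function of $(\mathbf Z_V,\mathbf F)$, so $I(\mathbf K'\wedge\Omega|\mathbf F,\mathbf Z_D)\le I(\mathbf Z_V\wedge\Omega|\mathbf F)$. Therefore
$$N\log|\mathcal K|-H(\mathbf K'|\mathbf F,\mathbf Z_D,\Omega)=o(Nn).$$

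*Step 3: fixing the seed.* For each value of $\Omega$, consider the conditional error probability and the conditional secrecy deficit divided by $Nn$. Both are nonnegative, and the expectation of their sum tends to zero. Fix a value of $\Omega$ for which the sum is at most its expectation.

This gives a deterministic protocol of block length $Nn$. Its key has $N\log|\mathcal K|$ bits, and user $i$ sends $Nb_i$ bits.

For an arbitrary block length $m$, let $N\to\infty$ so slowly that $n:=\lfloor m/N\rfloor\to\infty$ and $N\epsilon_n\to0$. Discarding the remaining $m-Nn$ samples does not affect the rates. ∎

## Appendix D. Proof of Proposition 7.1

Let $Y$ be a uniform bit independent of $X=(X_1,\dots,X_k)$. The helper observes $X$. The silent active users observe
$$Z_0:=Y,\qquad Z_j:=(X_{N_j},\,X_j\oplus Y)\quad(1\le j\le k).$$
Here $G$ is equivalent to $(X,Y)$, and $\rho=H(X|Z_0)=k$. Theorem 4.1 gives $C_S=1$.

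An index code lets each user $j\ge1$ recover $X_j^n$, and hence $Y^n$. The key $Y^n$ is independent of the broadcast. Thus $R_S\le\beta$.

Conversely, take a scheme with key rate one and finite discussion rate. By Theorem 6.1, we may assume that $F$ is a function of $X^n$. By Theorem 4.1, $\log|\mathcal K|=n+o(n)$.

Secrecy and Fano's inequality at user 0 give $I(K\wedge Y^n|F)\ge n-o(n)$, so $H(Y^n|K,F)=o(n)$. Fano's inequality at user $j$ then gives $H(Y^n|Z_j^n,F)=o(n)$. Since $X_j^n\oplus Y^n$ is independent of $X^n$,
$$H(X_j^n|X_{N_j}^n,F)=H(X_j^n|Z_j^n,F)=H(Y^n|Z_j^n,F)=o(n).$$

By Markov's inequality, with probability tending to one, $X_j^n$ lies in a list of size $2^{o(n)}$ determined by $(X_{N_j}^n,F)$. Appending a suitable hash of $o(n)$ bits for each $j$ turns $F$ into an index code with vanishing error probability. Hence $\beta\le R_S$. ∎

## References

[1] C. Chan, M. Mukherjee, N. Kashyap and Q. Zhou, "On the optimality of secret key agreement via omniscience," arXiv:1702.07429, 2017.

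[2] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, vol. 50, no. 12, 2004.

[3] A. A. Gohari and V. Anantharam, "Information-theoretic key agreement of multiple terminals—Part I," *IEEE Trans. Inf. Theory*, vol. 56, no. 8, 2010.

[4] I. Csiszár and P. Narayan, "Common randomness and secret key generation with a helper," *IEEE Trans. Inf. Theory*, vol. 46, no. 2, 2000.

[5] P. Gács and J. Körner, "Common information is far less than mutual information," *Probl. Control Inf. Theory*, vol. 2, no. 2, 1973.

[6] C. Chan, M. Mukherjee, P. K. Vippathalla and Q. Zhou, "Multiterminal secret key agreement with nearly no discussion," arXiv:1904.11383, 2019.

[7] H. Tyagi, "Common information and secret key capacity," *IEEE Trans. Inf. Theory*, vol. 59, no. 9, 2013.

[8] J. Liu, P. Cuff and S. Verdú, "Secret key generation with one communicator and a one-shot converse via hypercontractivity," in *Proc. IEEE ISIT*, 2015.

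[9] C. Chan, "Secret key agreement for hypergraphical sources with limited total discussion," arXiv:1910.01894, 2019.

[10] M. Mukherjee, N. Kashyap and Y. Sankarasubramaniam, "On the public communication needed to achieve SK capacity in the multiterminal source model," *IEEE Trans. Inf. Theory*, vol. 62, no. 7, 2016.

[11] I. Csiszár and P. Narayan, "Secrecy capacities for multiterminal channel models," *IEEE Trans. Inf. Theory*, vol. 54, no. 6, 2008.

[12] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, vol. 66, no. 2, 2020.

[13] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, no. 11, 2018.

[14] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.

[15] Z. Bar-Yossef, Y. Birk, T. S. Jayram and T. Kol, "Index coding with side information," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, 2011.

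[16] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.
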